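# GELU Layers Can Create Exponentially More Synchronized Sinks than ReLU Layers in Causal Attention Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a minimal continuous-time Transformer, with one causal attention head, fixed weights and tokens on the sphere $\mathbb S^{d-1}$, a bias-free MLP can synchronize tokens away from the eigendirections of the value matrix. The known constructions give two such hyperbolic sinks, and they also work with a linear activation. We ask how many one MLP can create, and show that the answer depends on the activation. At width $d$, the maximum has order $d^2$ for a linear MLP and is at most $2d^2\,2^d$ for ReLU. With GELU or SiLU it is at least $3^{d-2}/2$, for every $d\ge3$ and every value matrix whose symmetric part is not scalar. An exponential gap over ReLU persists at width $kd$ for every fixed positive integer $k$. The sinks are stable for all query and key matrices and every finite sequence length. For a particular rank-one value matrix, we also give an explicit square MLP under which each token independently converges to any of $2^{d-1}$ clusters, with a basin radius and a rate that do not depend on the queries, keys or length.

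## 1 Introduction

Reading depth as time turns a Transformer into a particle system whose attractors describe where tokens cluster (Geshkovski et al., 2025). Under causal attention alone, the first token follows a normalized linear flow. Tokens can therefore come to rest together only at an eigendirection of the value matrix $V$ (Karagodin et al., 2024).

Anonymous (2026) showed that composing attention with a multilayer perceptron (MLP) removes this restriction. That work builds a square, bias-free GELU MLP with two non-spectral synchronized sinks, which are stable for all query and key matrices $Q,K$ and all lengths $L$. Its Remarks C.3 and C.4 observe that the constructions survive when GELU is replaced by the identity. This leaves open both how many sinks are possible and what the nonlinearity contributes.

**Our main contributions.** We study both questions in the same model, allowing hidden width $kd$ for a positive integer $k$.

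- **The order of growth for linear MLPs.** The maximum number of non-spectral synchronized sinks, over all weights including $V$, is $\Theta(d^2)$ (Theorem 3.1).
- **An exponential gap between GELU and ReLU.** At width $d$, ReLU allows at most $2d^2\,2^d$ such sinks. GELU and SiLU reach $3^{d-2}/2$ whenever $d\ge3$ and $V+V^\top$ is not scalar. At width $4d$ the two bounds are $2d^2\,9.49^d$ and $12^{d-2}/2$, and the bases differ for every $k$ (Theorems 3.2 and 3.3).
- **Coexisting clusters.** For $V=e_1e_1^\top$, tokens distributed in any way among the constructed clusters stay there for all time (Theorem 4.1). An explicit square MLP has $2^{(d-1)L}$ exponentially stable configurations, with estimates uniform in $Q,K,L$ (Theorem 4.2).

**Organization.** Section 2 gives the model. Section 3 counts sinks, and Section 4 treats tokens in different clusters. Section 5 explains the constructions. Related work and full proofs are in the appendix.

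## 2 Background: Projected Causal-Attention–MLP Dynamics

Let $d\ge2$. For a unit vector $x$, write $\mathsf P_x=I-xx^\top$ and $T_x=x^\perp$. The dynamics of Anonymous (2026) is

$$
\dot x_\ell=\mathsf P_{x_\ell}f\Big(\mathsf P_{x_\ell}\sum_{j\le\ell}a_{\ell j}Vx_j\Big),\qquad
a_{\ell j}=\frac{e^{\langle Qx_\ell,Kx_j\rangle}}{\sum_{i\le\ell}e^{\langle Qx_\ell,Kx_i\rangle}},\qquad 1\le\ell\le L. \tag{1}
$$

**MLP block.** Here $f(w)=W_2\sigma(W_1w)$, with $W_1\in\mathbb R^{m\times d}$ and $W_2\in\mathbb R^{d\times m}$. The original model has width $m=d$.

**Activation.** We consider the identity, $\mathrm{ReLU}(t)=t_+$, and $\sigma(t)=t\Phi(t)$. In the last case $\Phi$ is the standard Gaussian distribution function (GELU) or the logistic one (SiLU).

**Synchronized states.** Put $\lambda(x)=\langle x,Vx\rangle$ and $H(x)=\mathsf P_xVx$. A direction is *non-spectral* if $H(x)\ne0$. The configuration $(x,\dots,x)$ is an equilibrium exactly when $f(H(x))=\gamma x$ for some $\gamma\in\mathbb R$.

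At such an equilibrium $a_{\ell j}=1/\ell$. The derivatives of these weights sum to zero and multiply the same vector $Vx$, so they drop out of the Jacobian. The Jacobian is block lower triangular, and its $\ell$-th diagonal block is $A(1/\ell)$, where

$$
A(\alpha)=\mathsf P_x\,Df(H(x))\,D_\alpha-\gamma I,\qquad
D_\alpha h=\alpha\mathsf P_xVh-\langle h,Vx\rangle x-\lambda(x)h,\qquad h\in T_x. \tag{2}
$$

This is equation (45) of Anonymous (2026). Note that $D_1=DH(x)$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Definition 2.1.** A unit vector $x$ is a *center* if it is non-spectral, $f$ is $C^1$ near $H(x)$, $f(H(x))=\gamma x$ for some $\gamma$, and $A(\alpha)$ is Hurwitz for every $\alpha\in[0,1]$. Let $N_\sigma(d,m)$ be the supremum of the number of centers over all $V,W_1,W_2$.

If $x$ is a center, then $(x,\dots,x)$ is a hyperbolic sink of (1) for all $Q,K,L$. For smooth $\sigma$, the implicit function theorem and compactness of $[0,1]$ show that any finite set of centers persists under small joint perturbations of $V,W_1,W_2$. In this notation, Anonymous (2026) proves $N_{\mathrm{GELU}}(d,d)\ge2$.

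## 3 First-Token Analysis: The Activation Governs the Number of Centers

**Theorem 3.1 (Linear MLPs).** *For $m\ge d\ge2$,*

$$
\lfloor d/4\rfloor^2-1\le N_{\mathrm{id}}(d,m)\le2d^2 .
$$

For integers $k\ge1$, define

$$
R_k=\begin{cases}2,&k=1,\\ k^k/(k-1)^{k-1},&k\ge2,\end{cases}
\qquad
\Gamma_k=\begin{cases}3k,&k=1\text{ or }k\text{ even},\\ 3k-1,&\text{otherwise.}\end{cases}
$$

**Theorem 3.2 (ReLU MLPs).** *For $d\ge2$ and $k\ge1$, we have $N_{\mathrm{ReLU}}(d,kd)\le2d^2R_k^{\,d}$.*

**Theorem 3.3 (GELU and SiLU MLPs).** *Let $\sigma$ be GELU or SiLU, and let $k\ge1$.*

(i) ***General value matrices.*** *Let $d\ge3$, and suppose $V+V^\top$ is not a multiple of the identity. For every nonempty open $\mathcal U\subset\mathbb S^{d-1}$, some MLP of width $kd$ has at least $\frac12\Gamma_k^{\,d-2}$ centers in $\mathcal U$.*

(ii) ***Large width ratios.*** *There is an absolute constant $C$ such that*

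$$
\liminf_{d\to\infty}N_\sigma(d,kd)^{1/d}\ge3ek-C\sqrt k .
$$

*The examples for (ii) have $V=e_1e_1^\top$.*

**Remark 3.4 (A gap at every width ratio).** We have $R_k<ek$, because $(1+\frac1{k-1})^{k-1}<e$. Also $\Gamma_k>ek$ for $k\ne3$, and $\Gamma_3=8>27/4=R_3$. Hence $\Gamma_k>R_k$ for every $k$, and the ratio of the GELU maximum to the ReLU maximum grows at least exponentially in $d$. By (ii), the ratio of the bases is at least $3-o(1)$ as $k\to\infty$.

**Remark 3.5 (Scope of the upper bounds).** The proofs of both upper bounds use only that $A(1)$ exists and is invertible. They therefore count all nondegenerate first-token equilibria, including spectral and unstable ones.

## 4 Subsequent-Token Analysis: Tokens Can Choose Clusters Independently

Section 3 counts the places where an entire sequence can synchronize. We now place different tokens in different clusters. Throughout this section, $\sigma$ is GELU or SiLU and $V=e_1e_1^\top$.

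**Theorem 4.1 (Every assignment is retained).** *The MLPs of Theorem 3.3 can be chosen so that the constructed centers have pairwise disjoint neighborhoods $U_1,\dots,U_N$ with the following property. For all $Q,K,L$ and all indices $i_1,\dots,i_L$, the set $U_{i_1}\times\dots\times U_{i_L}$ is forward invariant under (1).*

Those MLPs use widely separated scales. The next construction has fewer centers but quantitative bounds. For $\xi=(\xi_2,\dots,\xi_d)\in\{\pm1\}^{d-1}$, put

$$
s_\xi=\frac1{\sqrt2}\Big(1,\frac{\xi}{\sqrt{d-1}}\Big).
$$

**Theorem 4.2 (An explicit cube of clusters).** *There are absolute constants $c,C>0$ such that, for every $d\ge2$, some MLP of width $d$ with entries bounded by $C\sqrt d$ has all $2^{d-1}$ points $s_\xi$ as centers. Moreover, take any $Q,K,L$ and any labels $\xi^1,\dots,\xi^L$, and set $\Delta(t)=\max_\ell\|x_\ell(t)-s_{\xi^\ell}\|$. If $\Delta(0)<c/\sqrt d$, then*

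$$
\Delta(t)\le e^{-t/2}\Delta(0)\qquad(t\ge0).
$$

**Remark 4.3 (Information at infinite depth).** Each token keeps its $d-1$ label bits for all time, whatever the labels of the other tokens. The radius is optimal up to a constant for these centers, since adjacent ones are $\sqrt{2/(d-1)}$ apart.

## 5 Ideas behind the proof

With a linear MLP $M$, an equilibrium solves $M(V-\lambda)x=\gamma x$. Each of the two projections in (1) contributes one scalar, $\lambda$ or $\gamma$, that multiplies the whole state. We use these scalars to drive two chains of $n$ coordinates. The quadratic form $\lambda(x)$ then reads all products between the chains, which gives about $n^2$ independent functions along one slow direction.

For GELU the main observation is one-dimensional. An affine function plus $k$ ReLU neurons changes sign at most $k+1$ times, whereas $k$ GELU neurons can produce about $3k$ sign changes. Two GELU neurons and one kink form a localized oscillation. Copies of it can be nested at finer and finer scales, all sharing the same kink. Each copy costs two neurons and adds six sign changes. The gap for large $k$ then comes from the inequality $3>e$.

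We iterate this function, storing one intermediate value in each tangent coordinate, and let the last iterate drive a slow coordinate. The nonzero residual $H(s)$ supplies the biases that the model lacks.

Later tokens need a further argument, since the slow eigenvalue is close to zero and $A(\alpha)$ differs from $A(1)$ by a term of order one. We choose the slow direction so that this difference pushes the slow eigenvalue to the left.

## 6 Conclusion and Limitations

Two non-spectral synchronized sinks require no nonlinear activation, but more than $2d^2$ do. At every fixed integer width ratio, GELU and SiLU can create exponentially more of them than any ReLU MLP.

**Limitations.** These are extremal results for a single-head model with fixed weights, and they do not describe trained networks. We give no basin estimates for Theorems 3.1 and 3.3. We also prove no matching upper bound for GELU or SiLU. The general bounds of Khovanskii (1991) have an exponent quadratic in the width, and we do not know whether the true maximum is singly exponential.

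# Appendix

## A Related Works

**Attention as interacting token dynamics.** Karagodin et al. (2024) prove almost-everywhere collapse of causal attention for $V=I$. Nguyen et al. (2026) obtain two-cluster behavior under structural assumptions on $Q^\top K$. Yi (2026) shows that particular scores can hold later tokens away from the eigendirections, and constructs a three-cluster sink. Those states are not synchronized, and they depend on $Q,K$.

**Feed-forward layers in token dynamics.** The closest work is Anonymous (2026), from which we take the model and the stability criterion (2). For an MLP added to the attention field, Mudarisov et al. (2026) give a criterion for an invariant cap around a neuron's output direction. Álvarez-López et al. (2026) study the atomicity of stationary measures, and Maranzatto et al. (2026) use the feed-forward layer to force synchrony. We know of no earlier bounds on how the maximum number of sinks of (1) grows with the dimension.

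**Sources of the methods.**

- Products of bistable units, which underlie Theorem 4.2, are classical in recurrent networks (Cheng et al., 2006).
- Pals et al. (2024) bound the fixed points of ReLU recurrent networks by counting activation regions. Theorem 3.2 combines that idea with a bound inside each region.
- The Bézout count is standard, and similar counts arise for eigenvector-dependent eigenvalue problems (Janssens et al., 2025). The new part of Theorem 3.1 is the stable construction. Its two chains follow the idea of Paterson and Stockmeyer (1973).
- Multiplying oscillations by composition comes from Montúfar et al. (2014) and Telgarsky (2016). Encoding a deep network as one equilibrium layer comes from Bai et al. (2019).
- Lemma B.5 adapts the thin ridges that Améndola et al. (2020) place along a generic hyperplane arrangement.

## B Main Theory

### B.1 Terminology

A *shallow map* with $k$ neurons on $\mathbb R^p$ is a map $\phi=\Lambda+\chi:\mathbb R^p\to\mathbb R^p$, where $\Lambda$ is affine and

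$$
\chi(t)=\sum_{i=1}^kv_i\,\sigma(\langle u_i,t\rangle+\beta_i).
$$

A zero of $\phi$ is *regular* if $D\phi$ is invertible there.

A unit vector $s$ is *admissible* if $(c,h)\mapsto cH(s)+D_1h$ is an isomorphism from $\mathbb R\times T_s$ to $\mathbb R^d$. In particular $H(s)\ne0$. Write the inverse as $w\mapsto(\vartheta(w),Gw)$, and put $Z=G\mathsf P_sV|_{T_s}$. Then

$$
\vartheta(H(s))=1,\qquad GH(s)=0,\qquad GD_\alpha=I-(1-\alpha)Z. \tag{3}
$$

Matrix norms are operator norms.

### B.2 Proofs of the main theorems

**Proof of Theorem 3.1.** Write $M=W_2W_1$. Since $m\ge d$, every $d\times d$ matrix has this form.

**Step 1: the upper bound.** On the complex variety $\mathbb P^{d-1}\times\mathbb P^2$, with coordinates $([X],[w:\lambda:\gamma])$, consider

$$
M(wV-\lambda I)X=\gamma X,\qquad X^\top(wV-\lambda I)X=0 .
$$

These are $d$ equations of bidegree $(1,1)$ and one of bidegree $(2,1)$. By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), the number of isolated solutions is at most the coefficient of $a^{d-1}b^2$ in $(a+b)^d(2a+b)$. This coefficient is $2\binom d2+d=d^2$.

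A center $x$ gives an isolated solution. To see this, use the chart $w=1$, $X=x+h$ with $x^\top h=0$. The last equation determines $\lambda$ as a function of $h$, and the $x$-component of the first determines $\gamma$. The remaining equations are

$$
\mathsf P_xM(V-\lambda I)X-\gamma h=0 .
$$

Their derivative at $h=0$ is the invertible map $A(1)$. Each projective point represents at most two unit vectors, so there are at most $2d^2$ centers.

**Step 2: a polynomial system with many sinks.** The lower bound is trivial for $d<8$. Otherwise let $n=\lfloor d/4\rfloor-1\ge1$ and $\xi=(z,a_1,\dots,a_n,b_1,\dots,b_n)$. With $a_0=b_0=1$, define the quadratic polynomials

$$
r(\xi)=\sum_{i,j=0}^nc_{ij}a_ib_j,\qquad q(\xi)=z^2+a_n+\eta\,r(\xi).
$$

Consider the system

$$
\dot z=q-a_n-z^2,\qquad \dot a_i=a_{i-1}-za_i,\qquad \dot b_j=q\,b_{j-1}-zb_j\qquad(1\le i,j\le n). \tag{4}
$$

Its first equation is $\dot z=\eta r$. For $\eta=0$ and fixed $z>0$, the other equations have the equilibrium

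$$
a_i=z^{-i},\qquad b_j=(z+z^{-n-1})^j .
$$

Their Jacobian there is lower triangular with diagonal entries $-z$.

Along this curve, $a_ib_j$ has a pole of order $i+(n+1)j$ at $z=0$. These orders are distinct, so the $(n+1)^2$ functions $a_ib_j$ are linearly independent on $(0,\infty)$. Hence there are $(n+1)^2$ points at which the values of

$$
\rho(z)=\sum_{i,j}c_{ij}\,z^{-i}(z+z^{-n-1})^j
$$

can be prescribed. Prescribe $+1,-1,+1,\dots$ from left to right. By Sard's theorem, a small change of $c_{00}$ makes all positive zeros of $\rho$ simple. At least $\lfloor(n+1)^2/2\rfloor$ of them have $\rho'<0$. By Lemma B.1, we can fix $\eta>0$ so that (4) has that many hyperbolic sinks.

**Step 3: transfer to a sphere.** System (4) has the form $\dot\xi=F_0(\xi)+qF_1(\xi)-z\xi$, with $F_0,F_1$ affine. Let $E=\mathbb R^{2n+2}$ and $X=(1,\varepsilon\xi)\in E$. Define linear maps $\mathcal A,\mathcal B$ on $E$ and a symmetric matrix $C$ by

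$$
\mathcal AX=(z,\varepsilon F_0(\xi)),\qquad \mathcal BX=(0,\varepsilon F_1(\xi)),\qquad X^\top CX=q(\xi).
$$

On the unit sphere of $E$, consider

$$
\dot x=\mathsf P_x\big(\mathcal A+(x^\top Cx)\,\mathcal B\big)x. \tag{5}
$$

In the chart $x=X/\|X\|$ this reads

$$
\dot\xi=F_0(\xi)+\frac{q}{1+\varepsilon^2\|\xi\|^2}F_1(\xi)-z\xi ,
$$

which converges to (4) in $C^1_{\rm loc}$ as $\varepsilon\to0$. Fix $\varepsilon$ so that the sinks persist. The field (5) is odd, so their antipodes are sinks too. This gives at least $(n+1)^2-1$ hyperbolic sinks.

**Step 4: realization and later tokens.** On $\mathbb R^d=E\oplus E\oplus\mathbb R^{d-4n-4}$, set

$$
V(u,u',u'')=(Cu,u,0),\qquad
M(u,u',u'')=\big(-\mathcal Bu+(\mathcal A+\mathcal BC+\kappa I)u',\,0,\,0\big).
$$

Identify $E$ with the first summand. For a unit vector $x\in E$ we have $\lambda=x^\top Cx$ and

$$
H(x)=\big((C-\lambda I)x,\,x,\,0\big)\ne0,\qquad MH(x)=(\mathcal A+\lambda\mathcal B+\kappa I)x .
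$$

Thus the first-token flow restricts to (5) for every $\kappa$.

Let $x$ be one of the sinks above, and put $T'=T_x\cap E$. The range of $\mathsf P_xM$ lies in $T'$. Hence $A(\alpha)$ preserves $T'$ and acts on $T_x/T'$ as $-\gamma$, where $\gamma=\kappa+O(1)$. For $h\in T'$ we have $\mathsf P_xVh=(\mathsf P_xCh,h,0)$, so

$$
A(\alpha)|_{T'}=J-(1-\alpha)(\kappa I+B').
$$

Here $J$ is the Jacobian of (5), and neither $J$ nor $B'$ depends on $\kappa$.

By Lyapunov's theorem, there is an inner product on $T'$ in which $J$ has negative definite symmetric part. For large $\kappa$, the same holds for $-(\kappa I+B')$, and hence for every $A(\alpha)|_{T'}$. One large $\kappa$ therefore makes all these sinks centers. ∎

**Proof of Theorem 3.2.** The nonzero rows of $W_1$ cut $\mathbb R^d$ into at most $\sum_{i\le d}\binom mi$ open regions (Zaslavsky, 1975). On the closure of a region $\mathcal C$, the map $f$ equals a linear map $M_{\mathcal C}$.

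Let $x$ be a center, and choose $\mathcal C$ with $H(x)\in\overline{\mathcal C}$. Continuity of $Df$ near $H(x)$ gives $Df(H(x))=M_{\mathcal C}$. So $x$ is a center of the linear MLP $M_{\mathcal C}$, and each region accounts for at most $2d^2$ centers.

For $m=d$ the sum equals $2^d$. For $m=kd$ with $k\ge2$, take $t=1/(k-1)\le1$. Then

$$
\sum_{i\le d}\binom{kd}i\le t^{-d}(1+t)^{kd}=R_k^{\,d}.\qquad∎
$$

**Proof of Theorem 3.3.** Both parts follow from one claim.

*Claim.* For each $p\ge1$ there is $c_p>0$, with $c_1=\frac12$, such that the following holds. Let $\phi=\Lambda+\chi$ be a shallow map on $\mathbb R^p$ with at most $kp$ neurons and at least $\nu$ regular zeros. Let $n=\lfloor(d-1)/p\rfloor-1\ge1$. Let $s$ be admissible, and assume that $p=1$ or $Z=0$. Then every neighborhood of $s$ contains at least $c_p\nu^n$ centers of some MLP of width $kd$.

**Step 1: iteration.** Around $\nu$ regular zeros, choose disjoint bounded open sets $\Omega_1,\dots,\Omega_\nu$ on which $\phi$ is a diffeomorphism. Multiply $\phi$ by a large constant, so that each $\phi(\Omega_i)$ contains $0$ and all the $\Omega_j$. Applying any sequence of $n$ inverse branches to $0$ gives a regular zero of the iterate $\phi^n$. These $\nu^n$ zeros are distinct, because their orbits visit different sequences of the $\Omega_i$.

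At such a zero, write $D\phi^n=US$ with $U$ orthogonal and $S$ symmetric positive definite. Let $O$ be orthogonal. If $OU+(OU)^\top$ is negative definite, then $OUS$ is Hurwitz, with Lyapunov function $v^\top Sv$. For Haar-random $O$, this event has a probability $c_p>0$ that does not depend on $U$, and $c_1=\frac12$. By averaging, we can fix $O$ so that $\rho=O\phi^n$ has at least $c_p\nu^n$ zeros with Hurwitz derivative.

**Step 2: one hidden layer.** For $y=(y_0,\dots,y_n)\in(\mathbb R^p)^{n+1}$, define affine functions by $t_0=y_0$ and $t_j=\Lambda(t_{j-1})+y_j$. Set

$$
g_0(y)=y_0+\eta\,Ot_n,\qquad g_j(y)=\chi(t_{j-1})\quad(1\le j\le n).
$$

Consider $\dot y=-y+g(y)$. Its first equation is $\dot y_0=\eta Ot_n$. For fixed $y_0$, the other equations have a unique equilibrium, at which $t_j=\phi^j(y_0)$. Their Jacobian is $-I$ plus a strictly lower triangular matrix. Lemma B.1 applies with reduced map $\rho$, and gives at least $c_p\nu^n$ hyperbolic sinks for all small $\eta>0$.

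If $(n+1)p<d-1$, append coordinates on which the output of $g$ is zero. Then $g$ acts on $\mathbb R^{d-1}$.

**Step 3: later tokens.** We identify $\mathbb R^{d-1}$ with $T_s$ in such a way that, at each of these sinks,

$$
-I+Dg\,(I-\tau Z)\ \text{ is Hurwitz for all }\tau\in[0,1]. \tag{6}
$$

Step 2 gives this for $\tau=0$. If $Z=0$, any identification works.

Suppose $Z\ne0$, so that $p=1$ and $n=d-2$. By Lemma B.2, $Z$ is singular, so it is not scalar. Choose $\mathbf e_0\in T_s$ with $\mathbf e_0$ and $Z\mathbf e_0$ independent. Choose a linear functional $\pi$ with $\pi(\mathbf e_0)=1$ and $\pi(Z\mathbf e_0)=\frac12$. Let $\mathbf e_1,\dots,\mathbf e_n$ be a basis of $\ker\pi$, and put $\Pi=\mathbf e_0\pi$.

The map $-I+\Pi(I-\tau Z)$ has the simple eigenvalue $-\tau/2$, and its other eigenvalues equal $-1$. Simple eigenvalues depend smoothly on the matrix. So for all sufficiently small real $\Xi$ and all $\tau\in[0,1]$, the map $-I+(\Pi+\Xi)(I-\tau Z)$ has one real eigenvalue $\mu(\tau)$ with $\mu'(\tau)<0$, and its other eigenvalues have real part below $-\frac34$. If this map is Hurwitz at $\tau=0$, it is Hurwitz on all of $[0,1]$.

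It remains to make $Dg-\Pi$ small. Identify $y$ with $\sum_j\delta^jy_j\mathbf e_j$. For $j\ge1$, the component $g_j$ depends only on $y_0,\dots,y_{j-1}$ and has bounded derivatives. In the basis $(\mathbf e_j)$ this gives

$$
Dg=\Pi+O(\delta)+O(\eta\delta^{-n}).
$$

Choosing first $\delta$ and then $\eta$ small proves (6).

**Step 4: counting neurons.** Each of the $p$ components of $g_0$ is an affine function $u$. Replace it by $2\sigma(\kappa u)/\kappa$, which converges to $u$ in $C^1_{\rm loc}$ as $\kappa\to0$. For small $\kappa$, the sinks and (6) persist.

Now $g$ is a sum of at most $nkp+p$ neurons, and Lemma B.3 uses one more. Since $np\le d-1-p$, the total is at most $kd$. This proves the claim.

**Step 5: conclusion.** For (i), Lemma B.2 gives an admissible $s\in\mathcal U$. Apply the claim with $p=1$, $n=d-2$, and $\nu=\Gamma_k$ from Lemma B.4(i).

For (ii), take $V=e_1e_1^\top$, so that $Z=0$ by Lemma B.2. By enlarging $C$ we may assume $k\ge9$. Let $q$ be the largest odd integer with $q\le\sqrt k$. For fixed $p$, apply Lemma B.5 with $r=\lfloor kp/q\rfloor$. Letting $d\to\infty$ in the claim gives

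$$
\liminf_{d\to\infty}N_\sigma(d,kd)^{1/d}\ge(3q-5)\binom rp^{1/p}\ge(3q-5)\Big(\frac kq-1\Big)\frac{p}{(p!)^{1/p}} .
$$

As $p\to\infty$, the right side tends to $e(3q-5)(k/q-1)=3ek-O(\sqrt k)$. ∎

**Proof of Theorem 4.1.** Use the map $g$ above, and the chart and MLP of Lemma B.3. Quadratic Lyapunov functions give disjoint closed ellipsoids around the sinks of $-h+g(h)$, on whose boundaries this field points strictly inward.

Suppose every token lies in one of these ellipsoids. The first coordinates of the tokens are then $s_1+O(\varepsilon)$, and $s_1\ne0$ because $H(s)\ne0$. Since $V=e_1e_1^\top$, the MLP input of token $\ell$ is

$$
\frac{\sum_ja_{\ell j}\langle e_1,x_j\rangle}{\langle e_1,x_\ell\rangle}\,H(x_\ell).
$$

The scalar factor is $1+O(\varepsilon)$, uniformly in $Q,K,L$. Substituting into (7), the chart coordinate satisfies

$$
\dot h_\ell=\|s+\varepsilon h_\ell\|\big(\varepsilon^{-1}\mathsf P_sf_\varepsilon-\langle s,f_\varepsilon\rangle h_\ell\big)=-h_\ell+g(h_\ell)+O(\varepsilon),
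$$

with the same uniformity. For small $\varepsilon$ the field still points inward, and each ellipsoid contains its center in its interior. Let the $U_i$ be the images of the ellipsoids on the sphere. ∎

**Proof of Theorem 4.2.**

**Step 1: the MLP.** Put $n=d-1$. Define $\zeta_1(w)=2\sqrt2\,w_1$, and $\zeta_i(w)=-2\sqrt{2n}\,w_i$ for $i\ge2$. At the point

$$
H(s_\xi)=\frac1{2\sqrt2}\Big(1,-\frac\xi{\sqrt n}\Big)
$$

we have $\zeta_1=1$ and $\zeta_i=\xi_i$.

Let $t_*<0$ minimize $\sigma$, so that $\sigma(t_*)<0$ and $\sigma'(t_*)=0$. Take $\bar t<t_*$ with $\varrho:=\sigma(\bar t)/\sigma(t_*)\le\frac12$. Use the $d$ linear preactivations

$$
u_1=t_*\zeta_1,\qquad u_i=t_*\frac{\zeta_1+\zeta_i}2+\bar t\,\frac{\zeta_1-\zeta_i}2\quad(i\ge2),
$$

and the outputs

$$
f_1=\frac{\sigma(u_1)}{\sqrt2\,\sigma(t_*)},\qquad
f_i=\frac{2\sigma(u_i)-(1+\varrho)\sigma(u_1)}{\sqrt{2n}\,(1-\varrho)\,\sigma(t_*)}\quad(i\ge2).
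$$

At $H(s_\xi)$ we have $u_1=t_*$. Also $u_i=t_*$ if $\xi_i=1$, and $u_i=\bar t$ otherwise. Hence $f(H(s_\xi))=s_\xi$.

**Step 2: a small derivative.** The first row of $W_1$ and the first column of $W_2$ have norm $O(1)$. The remaining blocks have norms $O(|\bar t|\sqrt n)$ and $O(1/\sqrt n)$. Thus

$$
\|Df(w)\|\le C_0|\bar t|\max_i|\sigma'(u_i(w))|
$$

with $C_0$ absolute. Since $\sigma'$ decays at least exponentially at $-\infty$, we can fix $\bar t$, independently of $d$, with $C_0|\bar t\,\sigma'(\bar t)|<\frac1{12}$. All weights are then $O(\sqrt d)$.

Each $u_i$ is $O(\sqrt d)$-Lipschitz. So there is an absolute $c\in(0,1)$ such that $\|Df\|\le\frac1{12}$ within distance $3c/\sqrt d$ of each $H(s_\xi)$. Since $\|D_\alpha\|\le3$ and $\gamma=1$, we get $\|A(\alpha)+I\|\le\frac14$. Every $s_\xi$ is therefore a center.

**Step 3: contraction.** Suppose $\Delta<c/\sqrt d$. Write $x=x_\ell$ and $s=s_{\xi^\ell}$. The MLP input of this token is $\hat x=c_\ell\mathsf P_xe_1$, where $c_\ell$ is a convex combination of first coordinates of tokens.

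All centers have first coordinate $1/\sqrt2$, so $|c_\ell-1/\sqrt2|\le\Delta$. Also $\|\mathsf P_xe_1-\mathsf P_se_1\|\le2\Delta$. It follows that $\|\hat x-H(s)\|\le3\Delta$, and hence $\|f(\hat x)-s\|\le\Delta/4$.

If $\|x-s\|=\Delta$, then $\|\mathsf P_xs\|^2=\Delta^2(1-\Delta^2/4)$, and

$$
\frac12\frac{d}{dt}\|x-s\|^2=-\langle\mathsf P_xs,f(\hat x)\rangle\le-\frac34\Delta^2+\frac14\Delta^2 .
$$

The upper right derivative of $\Delta^2$ is therefore at most $-\Delta^2$, which gives the estimate. ∎

### B.3 Technical Lemmas

The first lemma is a standard fact about two time scales. In Lemmas B.3–B.5, $\sigma$ is GELU or SiLU.

**Lemma B.1 (Slow and fast variables).** *Consider a smooth system*

$$
\dot u=\eta\,r(u,y),\qquad \dot y=F(u,y,\eta).
$$

*Let $Y$ be smooth with $F(u,Y(u),0)=0$, and put $\rho(u)=r(u,Y(u))$. Suppose that $\rho(u_*)=0$, and that $D\rho(u_*)$ and $F_y(u_*,Y(u_*),0)$ are Hurwitz. Then for small $\eta>0$ there is a hyperbolic sink, which tends to $(u_*,Y(u_*))$ as $\eta\to0$.*

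*Proof.* The matrix $D\rho=r_u-r_yF_y^{-1}F_u$ is a Schur complement in the Jacobian of $(r,F)$. That Jacobian is thus invertible, and the zero of $(r,F)$ continues to small $\eta$.

Let $J_\eta$ be the Jacobian of the system at this zero, and let $p=\dim u$. All but $p$ eigenvalues of $J_\eta$ tend to those of $F_y$. Moreover, locally uniformly in $\mu\in\mathbb C$,

$$
\eta^{-p}\det(J_\eta-\eta\mu I)=\det\begin{pmatrix}r_u-\mu I&r_y\\F_u&F_y-\eta\mu I\end{pmatrix}\longrightarrow\det F_y\,\det(D\rho-\mu I).
$$

So the other $p$ eigenvalues are $\eta(\mu_i+o(1))$, where the $\mu_i$ are the eigenvalues of $D\rho(u_*)$. ∎

**Lemma B.2 (Admissible directions).** *If $V+V^\top$ is not scalar, then admissible points are dense in $\mathbb S^{d-1}$. At every admissible point $Z$ is singular, and $Z=0$ if $V=e_1e_1^\top$.*

*Proof.* Put $B=V-\lambda(s)I$. The matrix $B-ss^\top(B+B^\top)$ sends $s$ to $H(s)$ and restricts to $D_1$ on $T_s$. So $s$ is admissible exactly when its determinant is nonzero. This determinant is real analytic in $s$, so it suffices to find one admissible point. When $B$ is invertible, the determinant equals

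$$
-\det B\cdot\langle Bs,B^{-1}s\rangle .
$$

Let $r(w,\lambda)=w^\top(V-\lambda I)^{-1}w$. Choose $\lambda_0\notin\operatorname{spec}V$ strictly between the extreme eigenvalues of $(V+V^\top)/2$. Substituting $w=(V-\lambda_0I)v$ shows that $r(\cdot,\lambda_0)$ is indefinite. It therefore has a zero $w_0$ at which $\nabla_wr\ne0$.

Near $(w_0,\lambda_0)$, the set $\{r=0\}$ is a smooth hypersurface. If $\partial_\lambda r$ vanished on it, the hypersurface would be locally invariant under translation in $\lambda$. The rational function $r(w_0,\cdot)$ would then vanish identically. This is impossible, since $\lambda\,r(w_0,\lambda)\to-\|w_0\|^2$ as $\lambda\to\infty$.

So some $(w,\lambda)$ has $r=0$ and $\partial_\lambda r\ne0$. Let $s$ be the normalization of $(V-\lambda I)^{-1}w$. Then $r=0$ gives $\lambda(s)=\lambda$, and $\langle Bs,B^{-1}s\rangle$ is a positive multiple of $\partial_\lambda r$. Hence $s$ is admissible.

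At any admissible point, $\langle s,w\rangle=\langle s,D_1Gw\rangle=-\langle Gw,H(s)\rangle$ for all $w$. Taking $w=\mathsf P_sVh$ shows that the range of $Z$ is orthogonal to the nonzero tangent vector $H(s)$. So $Z$ is singular. If $V=e_1e_1^\top$, then $\mathsf P_sVh$ is a multiple of $H(s)$, and $Z=0$ by (3). ∎

**Lemma B.3 (Realization without biases).** *Let $s$ be admissible, and let $g:T_s\to T_s$ be given by*

$$
g(h)=\sum_{i=1}^{m-1}v_i\,\sigma(\langle u_i,h\rangle+\beta_i).
$$

*Suppose $g$ has $N$ fixed points satisfying (6). Then for small $\varepsilon>0$, the bias-free MLP of width $m$*

$$
f_\varepsilon(w)=\frac{\sigma(\vartheta(w))}{\sigma(1)}\,s+\varepsilon\sum_{i=1}^{m-1}v_i\,\sigma\big(\varepsilon^{-1}\langle u_i,Gw\rangle+\beta_i\vartheta(w)\big) \tag{7}
$$

*has $N$ distinct centers within $O(\varepsilon)$ of $s$.*

*Proof.* Use the chart $x=(s+\varepsilon h)/\|s+\varepsilon h\|$, with $h\in T_s$. By (3),

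$$
\vartheta(H(x))=1+O(\varepsilon),\qquad \varepsilon^{-1}GH(x)=h+O(\varepsilon),
$$

in $C^1$ on compact sets of $h$. Hence $f_\varepsilon(H(x))=c_\varepsilon(h)s+\varepsilon g_\varepsilon(h)$, where $g_\varepsilon$ takes values in $T_s$ and $(c_\varepsilon,g_\varepsilon)\to(1,g)$ in $C^1_{\rm loc}$.

This vector is a multiple of $x$ exactly when $g_\varepsilon(h)=c_\varepsilon(h)h$. At each given fixed point, $Dg-I$ is invertible. So that point continues to a solution, with $\gamma\to1$ and $H(x)\to H(s)\ne0$.

At these solutions $\mathsf P_xs\to0$, and therefore $\mathsf P_xDf_\varepsilon(H(x))\to Dg\,G$. By (2) and (3),

$$
A(\alpha)\longrightarrow-I+Dg\,\big(I-(1-\alpha)Z\big)
$$

uniformly in $\alpha\in[0,1]$, in any continuous tangent frame. The limits form a compact family of Hurwitz matrices, which proves the lemma. ∎

**Lemma B.4 (Three sign changes per neuron).**

(i) *For every $k\ge1$, some shallow map on $\mathbb R$ with $k$ neurons has at least $\Gamma_k$ regular zeros.*

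(ii) *For every odd $q\ge3$, some sum $\psi$ of $q$ neurons takes strictly alternating signs at $3q-4$ points and satisfies $\psi,\psi'\to0$ at $\pm\infty$.*

*Proof.* We have $t_+-\sigma(t)=|t|\Phi(-|t|)$. This function is positive for $t\ne0$, and it decays at $\pm\infty$ together with its derivative. Define

$$
\omega_\theta(t)=\sigma(t+\theta)-\tfrac12\sigma(4t+2\theta)+t_+ .
$$

The linear asymptotes cancel, so $\omega_\theta,\omega_\theta'\to0$ at $\pm\infty$. The function

$$
\omega_0(t)=|t|\big(2\Phi(-4|t|)-\Phi(-|t|)\big)
$$

is positive for small $t\ne0$ and negative for large $|t|$. For $\theta>0$ we have $\omega_\theta(0)=\theta(\Phi(\theta)-\Phi(2\theta))<0$. Fix a small $\theta>0$. Then $\omega=\omega_\theta$ has signs $-,+,-,+,-$ at five points $-p_2<-p_1<0<p_1<p_2$.

*Insertion.* Suppose a continuous function $\phi$ has strictly alternating signs at $r$ points, one of which is $0$. Let $\varsigma$ be the sign of $\phi(0)$. Choose two points $\pm t_0$, closer to $0$ than the other $r-1$ points, at which $\phi$ also has sign $\varsigma$. Consider

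$$
\phi(t)+\varsigma\,C\,\omega(Mt),
$$

with first $C$ and then $M$ large. Its signs at $\pm t_0$ and at the old nonzero points are unchanged. At the five points $0,\pm p_1/M,\pm p_2/M$, taken in increasing order, its signs are $-\varsigma,\varsigma,-\varsigma,\varsigma,-\varsigma$. It therefore alternates at $r+6$ points, one of which is $0$.

Since $(Mt)_+=Mt_+$, an insertion adds two neurons and changes the coefficient of the single term $t_+$. After the last insertion, replace $t_+$ by $\sigma(M't)/M'$ with $M'$ large. This costs one neuron and preserves the finitely many strict signs. It also preserves any decay of the function and its derivative at infinity.

Apply $i\ge0$ insertions to each starting function below. In the second row, take $0<\kappa<\Phi(-1)$ and then $\kappa'>0$ small. That function is even, with signs $-,+,-,+$ from $0$ outward.

| Starting function | Initial alternation points | Final neurons | Final alternation points |
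|---|---|---|---|
| $\lvert t\rvert-1$ | $3$ | $2i+1$ | $6i+3$ |
| $t_+-\sigma(t)-\kappa+\kappa'\lvert t\rvert$ | $7$ | $2i+2$ | $6i+7$ |
| $\omega(t)$ | $5$ | $2i+3$ | $6i+5$ |

Here we use $|t|=2t_+-t$. The third row proves (ii).

The first two rows give $3k-1$ sign changes for odd $k$ and $3k$ for even $k$. For $k=1$, the function $\sigma(t)+\kappa+\kappa't$ has signs $+,-,+,-$ from $0$ leftward, which gives three. Finally, subtract a small regular value, which exists by Sard's theorem. The sign changes persist and all zeros become regular, proving (i). ∎

**Lemma B.5 (Ridges along an arrangement).** *For $r\ge p\ge1$ and odd $q\ge3$, some shallow map on $\mathbb R^p$ with $rq$ neurons has at least $\binom rp(3q-5)^p$ regular zeros.*

*Proof.* Choose affine forms $\zeta_1,\dots,\zeta_r$ on $\mathbb R^p$ such that any $p$ have exactly one common zero and no $p+1$ have one. Choose vectors $v_1,\dots,v_r\in\mathbb R^p$, any $p$ of which are independent. With $\psi$ from Lemma B.4(ii), set

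$$
\phi(t)=\sum_{i=1}^rv_i\,\psi(M\zeta_i(t))-b .
$$

For each $p$-subset $I$, write $b=\sum_{i\in I}b_i^Iv_i$. By Sard's theorem, for almost every small $b$, all the $b_i^I$ are regular values of $\psi$. Each is attained at least $3q-5$ times. Fix such a $b$.

Near the common zero of $(\zeta_i)_{i\in I}$, use the coordinates $u_i=M\zeta_i(t)$, $i\in I$. For $j\notin I$, the function $M\zeta_j$ is a fixed linear form in $u$ plus a constant that tends to $\pm\infty$ with $M$. Hence

$$
\phi\longrightarrow\sum_{i\in I}v_i\big(\psi(u_i)-b_i^I\big)\qquad\text{in }C^1_{\rm loc}\text{ as }M\to\infty .
$$

The limit has at least $(3q-5)^p$ regular zeros. For large $M$ they persist, and they lie within $O(1/M)$ of that common zero. Different subsets $I$ therefore give different zeros. ∎
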